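# AN ORDER-OPTIMAL RANDOMIZED METHOD FOR THE INTEGRAL MEANS OF NONEXPANSIVE SEMIGROUPS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the integral mean of a nonexpansive semigroup in a Hilbert space can be computed from $N$ evaluations of the semigroup at freely chosen times and points. A randomized method that restarts the semigroup from averaged points has root mean square error $O(R/N)$, where $R$ is the diameter of the averaged part of the orbit. The constant is absolute. For $d$-parameter semigroups the error is $O(RN^{-1/2-1/(2d)})$, with a constant depending only on $d$. These orders are optimal among all randomized algorithms when the dimension of the space is unrestricted. In the same worst-case setting, quadrature along the orbit cannot beat the Monte Carlo order $N^{-1/2}$, and the error of deterministic algorithms does not tend to zero.

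*Mathematics Subject Classification:* 47H20, 47H25, 65C05, 65J15, 65Y20.

*Key words and phrases:* nonexpansive semigroup, integral mean, nonlinear ergodic theorem, multilevel Monte Carlo, oracle complexity.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $\{T(t):t\in\mathbb R_+^d\}$ be a nonexpansive semigroup on $C$. The usual case is $d=1$, while $d>1$ describes a system of $d$ commuting semigroups. Given $x\in C$ and $s>0$, we consider the problem

$$\text{Compute }\ M_sx:=\frac1{s^d}\int_{[0,s]^d}T(t)x\,dt\ \text{ from $N$ evaluations }(t,y)\mapsto T(t)y. \tag{1}$$

Only evaluations of the semigroup are counted. Errors are compared with

$$R:=\operatorname{diam}\{T(t)x:t\in[0,s]^d\}.$$

The means in (1) are the subject of the nonlinear ergodic theorem [1], and they are a standard tool for finding common fixed points (see e.g. [8], [10]). The hybrid method of Thuy and Muu [12], which is our starting point, treats a system of an equilibrium problem, a variational inequality and a semigroup. At iteration $n$ it applies $T_n=M_{s_n}$ with $s_n\to\infty$, and it takes this vector as available. There are fixed point methods that avoid the integral [9], [11], but they do not compute the mean.

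Error bounds for quadrature that rely on the smoothness of the orbit deteriorate as $s\to\infty$. Equally spaced samples may also resonate with the orbit; see [4] for a recent study of aliasing in the linear case. Monte Carlo sampling gives the error $R/\sqrt N$ for every $s$. We know of no earlier bound of better order that is uniform in $s$ and in the semigroup. The example in Section 4 shows that no linear combination of $N$ points of the orbit can provide one.

In this article we show that the optimal root mean square error for Problem (1), uniformly over Hilbert spaces, is of order

$$R\,N^{-\frac12-\frac1{2d}},$$

with constants depending only on $d$. Thus, for an ordinary semigroup, accuracy $\varepsilon R$ costs $\Theta(1/\varepsilon)$ evaluations instead of the $\varepsilon^{-2}$ of Monte Carlo sampling, however large $s$ is. The exponent is the one that Bakhvalov's theory [2] gives for Hölder functions of order $1/2$, although the orbits have no common modulus of continuity. We also show that randomization is necessary, and that the gain disappears if the Lipschitz constant $1$ is replaced by any larger number. We have not tried to make the constants small.

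The main point is that a nonexpansive mapping is almost affine on a family of points whose variance it almost preserves. A long grid of orbit points is such a family, since the semigroup nearly shifts it onto itself. We may therefore merge its points, restart the semigroup from the averages, and estimate the small resulting defects by sampling. Repeated merging alone loses a logarithm in the estimates. We remove it by contracting the merged family towards its barycentre and then refining the time grid.

Several ingredients are known. The inequality behind approximate affinity is due to Zarantonello [14], and its use in ergodic theory is classical (see [3]). The telescoping estimator is a multilevel Monte Carlo method [5], [6], with the antithetic differences used for nested expectations [5]. Randomly dilated and shifted grids were used by Krieg and Novak [7] and by Ullrich [13].

Section 2 contains the lemmas and ends with the algorithm. The error estimate and the lower bounds are proved in Section 3. The last section gives special cases and an example.

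## 2. Preliminaries

A family $\{T(t):t\in\mathbb R_+^d\}$ of self-mappings of $C$ is a *nonexpansive semigroup* if

(i) $\|T(t)y-T(t)z\|\le\|y-z\|$ for all $t$ and all $y,z\in C$;

(ii) $T(0)=I$ and $T(t+t')=T(t)\circ T(t')$ for all $t,t'$;

(iii) $t\mapsto T(t)y$ is continuous for every $y\in C$.

We write $\mathcal F$ for its set of common fixed points and put $\mathbf 1=(1,\dots,1)$. For a random vector $X$ we set $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letters $c,c_1,c_2$ denote positive constants depending only on $d$, and $c$ may change from line to line.

A *deterministic algorithm* knows $\mathcal H$, $C$, $x$ and $s$. It asks for at most $N$ values $T(t)y$, with $(t,y)\in\mathbb R_+^d\times C$ chosen according to the previous answers, and then returns a vector. A *randomized algorithm* depends in addition, measurably, on a random seed.

Let $Y=(y_1,\dots,y_n)$ be a family of points of $C$, repetitions being allowed, and let $\lambda$ be a probability vector in $\mathbb R^n$. Put

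$$y_\lambda=\sum_i\lambda_iy_i,\qquad V_\lambda(Y)=\sum_i\lambda_i\|y_i-y_\lambda\|^2=\frac12\sum_{i,j}\lambda_i\lambda_j\|y_i-y_j\|^2 .$$

We shall often use the identity

$$\sum_i\lambda_i\|z-y_i\|^2=\|z-y_\lambda\|^2+V_\lambda(Y),\qquad z\in\mathcal H. \tag{2}$$

Write $T(t)Y=(T(t)y_i)_i$. By nonexpansiveness, $V_\lambda(T(t)Y)$ is nonincreasing in each coordinate of $t$. The *loss of variance* up to time $\tau>0$ is

$$D_\lambda(Y,\tau)=V_\lambda(Y)-V_\lambda(T(\tau\mathbf 1)Y)\ge0 .$$

The subscript is omitted when $\lambda$ is uniform. Finally, let

$$\bar Y(t)=\frac1n\sum_iT(t)y_i,\qquad \mu(Y,\tau)=\frac1{\tau^d}\int_{[0,\tau]^d}\bar Y(t)\,dt .$$

For $z=y_\lambda$, part (i) of the first lemma is Zarantonello's inequality.

**Lemma 2.1.** (i) *For all $z\in C$ and $t\in[0,\tau]^d$,*

$$\Big\|T(t)z-\sum_i\lambda_iT(t)y_i\Big\|^2\le\|z-y_\lambda\|^2+D_\lambda(Y,\tau).$$

(ii) *If $n\ge2$, $\lambda$ is fixed and $Y^\pi$ is a uniformly random reordering of $Y$, then $\mathbb E D_\lambda(Y^\pi,\tau)\le D(Y,\tau)$.*

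*Proof.* For (i), apply (2) to both sides of

$$\sum_i\lambda_i\|T(t)z-T(t)y_i\|^2\le\sum_i\lambda_i\|z-y_i\|^2,$$

and use $V_\lambda(T(t)Y)\ge V_\lambda(T(\tau\mathbf 1)Y)$.

For $i\ne j$, the pair $(\pi(i),\pi(j))$ is uniformly distributed over the pairs of distinct indices. The second formula for $V_\lambda$ therefore gives

$$\mathbb ED_\lambda(Y^\pi,\tau)=\frac{1-\sum_i\lambda_i^2}{1-1/n}\,D(Y,\tau).$$

Since $\sum_i\lambda_i^2\ge1/n$, this proves (ii). □

The next lemma shows that a small loss of variance is inherited by merged points, provided that they are moved towards the barycentre.

**Lemma 2.2.** *Let $\lambda^1,\dots,\lambda^p$ be probability vectors whose average is uniform, and let $0<\kappa<1$. Let $Z$ be the family of the points*

$$z_k=(1-\kappa)y_{\lambda^k}+\kappa\bar Y(0),\qquad k=1,\dots,p.$$

*Then*

$$D(Z,\tau)\le(1-\kappa)D(Y,\tau)+\frac{(1-\kappa)^2}{\kappa}\,\widetilde D,\qquad\text{where }\ \widetilde D=\frac1p\sum_kD_{\lambda^k}(Y,\tau).$$

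*Proof.* Put $S=T(\tau\mathbf 1)$ and $b_k=\sum_i\lambda_i^kSy_i$. Let $A$ and $B$ be the variances of the families $(y_{\lambda^k})_k$ and $(b_k)_k$. By (2),

$$D(Y,\tau)=\widetilde D+A-B,\qquad V(Z)=(1-\kappa)^2A .$$

Lemma 2.1 (i) yields

$$\frac1p\sum_k\|Sz_k-b_k\|^2\le\kappa^2A+\widetilde D.$$

The square root of the variance is a seminorm on $\mathcal H^p$, bounded by the root mean square norm. Hence

$$B\le\Big(\sqrt{V(SZ)}+\sqrt{\kappa^2A+\widetilde D}\Big)^2\le\frac{V(SZ)}{1-\kappa}+\frac{\kappa^2A+\widetilde D}{\kappa}.$$

It follows that

$$V(Z)-V(SZ)\le(1-\kappa)(A-B)+\frac{1-\kappa}{\kappa}\widetilde D .$$

Substituting $A-B=D(Y,\tau)-\widetilde D$ completes the proof. □

The *$m$-fold refinement* of $(Z,\tau)$ is the family

$$Y'=\big(T(i\tau/m)z:\ z\in Z,\ i\in\{0,\dots,m-1\}^d\big).$$

Cutting $[0,\tau]^d$ into $m^d$ equal cubes, we see that

$$\mu(Y',\tau/m)=\mu(Z,\tau). \tag{3}$$

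**Lemma 2.3.** *Let $m\ge2d$, let $Y'$ be the $m$-fold refinement of $(Z,\tau)$, and let $\Gamma$ be the set of $i\in\{0,\dots,m-1\}^d$ having a zero coordinate. Then*

$$D(Y',\tau/m)\le\frac dm\Big(D(Z,\tau)+\frac2{|\Gamma|}\sum_{i\in\Gamma}\|\bar Z(i\tau/m)-\bar Y'(0)\|^2\Big).$$

*Proof.* Put $a_i=\bar Z(i\tau/m)-\bar Y'(0)$ and $V_i=V(T(i\tau/m)Z)$. Applying $T(\tau\mathbf 1/m)$ changes the index set $\{0,\dots,m-1\}^d$ into $\{1,\dots,m\}^d$. This removes $\Gamma$ and adds a set $\Gamma'$, with $|\Gamma|=|\Gamma'|=\beta m^d$ and $\beta\le d/m\le1/2$.

Denote the averages over these sets by $[\cdot]_\Gamma$ and $[\cdot]_{\Gamma'}$. The vectors $a_i$ sum to zero over the original index set, so (2) gives

$$D(Y',\tau/m)=\beta\big[V_i+\|a_i\|^2\big]_\Gamma-\beta\big[V_i+\|a_i\|^2\big]_{\Gamma'}+\beta^2\big\|[a_i]_{\Gamma'}-[a_i]_\Gamma\big\|^2 .$$

Since $2\beta\le1$, the last term is at most $\beta[\|a_i\|^2]_\Gamma+\beta[\|a_i\|^2]_{\Gamma'}$. Every $V_i$ lies between $V(T(\tau\mathbf 1)Z)$ and $V(Z)$, so $[V_i]_\Gamma-[V_i]_{\Gamma'}\le D(Z,\tau)$. The assertion follows. □

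The following is a simple instance of the random dilation estimates in [7], [13].

**Lemma 2.4.** *Let $K\ge1$, let $\nu$ and $U$ be independent and uniform on $[K+1,2K+1)$ and $[0,1]^d$ respectively, and put $\tau=1/\nu$. Suppose that $g:\mathbb R^d\to\mathcal H$ is continuous on $[0,1]^d$, vanishes outside this cube, and satisfies $\|g\|\le R$. Then*

$$\Big\|\tau^d\sum_{i\in\mathbb Z^d}g(\tau(U+i))-\int g\Big\|_{L^2}\le\frac{d\,2^{d/2}R}{\sqrt K}.$$

*Proof.* First let $d=1$. For fixed $\nu$, the weighted sum is a periodic function of $U$ with Fourier coefficients $\hat g(k\nu)$, $k\in\mathbb Z$, where $\hat g(\xi)=\int g(t)e^{-2\pi\mathrm i\xi t}dt$. By Parseval's identity, the mean square error equals

$$\sum_{k\ne0}\frac1{K|k|}\int_{\{\xi:\ \xi/k\in[K+1,2K+1)\}}\|\hat g(\xi)\|^2\,d\xi .$$

For a given $\xi$, the contributing integers have the same sign, and their absolute values lie in $[k_0,2k_0]$, where $k_0$ is the least of them. Their reciprocals thus sum to at most $2$ in absolute value. By Plancherel's identity, the mean square error is at most $2R^2/K$.

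In general, let $G_j$ and $I_j$ denote the quadrature rule and the integral in the $j$th variable. The error is

$$\sum_{j=1}^dG_1\cdots G_{j-1}h_j,\qquad h_j=(G_j-I_j)I_{j+1}\cdots I_d\,g.$$

Each rule gives mass at most $1+\tau\le2$ to $[0,1]$. Hence

$$\|G_1\cdots G_{j-1}h_j\|^2\le2^{j-1}G_1\cdots G_{j-1}\big(\|h_j\|^2\big).$$

Averaging over $U_1,\dots,U_{j-1}$ turns the right side into $2^{j-1}\int\|h_j\|^2$. By the one-dimensional case, its expectation is at most $2^jR^2/K$. The triangle inequality finishes the proof. □

We can now describe the method. Replacing $T(t)$ by $T(st)$, we may assume that $s=1$. All random choices below use fresh independent randomness.

**Algorithm 2.5.** Choose a power of two $K\ge2d$. For $\ell\ge0$ put

$$N_\ell=2^{-\ell}K^d,\qquad\kappa_\ell=2^{-\ell-2},\qquad m_\ell=2^{2\ell+10+d},\qquad p_\ell=\max\{1,\,N_{\ell+1}/m_\ell^d\}.$$

**Step 0.** (grid) Draw $\nu$ and $U$ as in Lemma 2.4. Set $\tau_0=1/\nu$, $n=\lfloor\nu\rfloor-1$ and $\rho_0=(n\tau_0)^d$, and compute

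$$Y_0=\big(T(\tau_0(U+i))x:\ i\in\{0,\dots,n-1\}^d\big).$$

Let $\widehat M$ be $1-\rho_0$ times the average of $N_0$ samples of $T(t)x$, with $t$ uniform on

$$\Delta=[0,1]^d\setminus\big(\tau_0U+[0,n\tau_0]^d\big).$$

Set $\ell:=0$.

**Step 1.** (merging) Let $q_0$ be the size of $Y_\ell$, and let $q_1>\dots>q_L=p_\ell$ be the powers of two in $[p_\ell,q_0)$. Let $\mathcal P_j$ be the partition of $[0,1)$ into $q_j$ equal intervals.

Assign the members of $Y_\ell$ to the intervals of $\mathcal P_0$ in uniformly random order. This defines a step function, whose average over an interval $I$ is denoted by $y_I$.

For $j=1,\dots,L$, add to $\widehat M$ the product of $\rho_\ell$ and the average of $N_\ell$ samples of

$$X_j=\sum_{J\in\mathcal P_{j-1}}\frac{|I\cap J|}{|I|}\,T(t)y_J-T(t)y_I ,$$

where $(I,t)$ is uniform on $\mathcal P_j\times[0,\tau_\ell]^d$.

**Step 2.** If $p_\ell>1$, go to Step 3. Otherwise add to $\widehat M$ the product of $\rho_\ell$ and the average of $N_0$ samples of

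$$X'=T(t)y_{[0,1)},$$

where $t$ is uniform on $[0,\tau_\ell]^d$. Return $\widehat M$ and stop.

**Step 3.** (contraction and refinement) Form the family $Z_\ell$ of the points

$$z_I=(1-\kappa_\ell)y_I+\kappa_\ell\,y_{[0,1)},\qquad I\in\mathcal P_L.$$

Add to $\widehat M$ the product of $\rho_\ell$ and the average of $N_\ell$ samples of

$$X''=T(t)y_I-\frac{T(t)z_I}{1-\kappa_\ell},$$

where $(I,t)$ is uniform on $\mathcal P_L\times[0,\tau_\ell]^d$. Let $Y_{\ell+1}$ be the $m_\ell$-fold refinement of $(Z_\ell,\tau_\ell)$, and put

$$\tau_{\ell+1}=\tau_\ell/m_\ell,\qquad\rho_{\ell+1}=\rho_\ell/(1-\kappa_\ell).$$

Replace $\ell$ by $\ell+1$ and return to Step 1.

## 3. Convergence Results

We first estimate the error of Algorithm 2.5 and then show that its order cannot be improved.

**Theorem 3.1.** *For every $d,N\ge1$ there is a randomized algorithm with the following property. For every nonexpansive semigroup $\{T(t):t\in\mathbb R^d_+\}$ on a closed convex subset $C$ of a real Hilbert space, every $x\in C$ and every $s>0$, it makes at most $N$ evaluations and returns a vector $\widehat M$ such that*

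$$\mathbb E\widehat M=M_sx,\qquad\|\widehat M-M_sx\|_{L^2}\le c\,R\,N^{-\frac12-\frac1{2d}} .$$

*The constant $c$ depends only on $d$, and the algorithm does not use $R$.*

*Proof.* Let $s=1$ and $M=M_1x$. We analyse Algorithm 2.5 in several steps and choose $K$ at the end.

**Step 1.** We show that the algorithm is well defined and makes at most $c_1K^d$ evaluations.

We have $K\le n<2K$ and $n+1\le\nu<n+2$. Hence the cube removed in the definition of $\Delta$ lies in $[0,1]^d$, and

$$0<|\Delta|=1-\rho_0\le2d/K. \tag{4}$$

If stage $\ell\ge1$ is reached, then $Y_\ell$ has $p_{\ell-1}m_{\ell-1}^d=N_\ell\ge2$ members. So at every stage $p_\ell<q_0\le2^dN_\ell$. The number of stages is finite and not random. All starting points belong to $C$ by convexity.

Since $p_\ell\ge N_\ell/(2m_\ell^d)$, the number of mergings at stage $\ell$ satisfies

$$L\le d+2+d\log_2m_\ell\le c(\ell+1). \tag{5}$$

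As $q_{j-1}\le2q_j$, an interval of $\mathcal P_j$ overlaps at most three intervals of $\mathcal P_{j-1}$. Thus a sample of $X_j$ needs at most four evaluations. The total number of evaluations is at most

$$(2K)^d+2N_0+\sum_{\ell\ge0}c(\ell+1)N_\ell\le c_1K^d .$$

**Step 2.** We prove that $\widehat M$ is unbiased.

Let $\mathcal G$ be the $\sigma$-field generated by $\nu$, $U$ and all the reorderings. Every family in the algorithm is $\mathcal G$-measurable, and the samples are conditionally independent given $\mathcal G$.

At stage $\ell$ put $Y^j=(y_I)_{I\in\mathcal P_j}$. Then

$$\mathbb E[X_j\mid\mathcal G]=\mu(Y^{j-1},\tau_\ell)-\mu(Y^j,\tau_\ell).$$

At the last stage $\mathbb E[X'\mid\mathcal G]=\mu(Y^L,\tau_\ell)$. At any other stage, (3) gives

$$\mathbb E[X''\mid\mathcal G]=\mu(Y^L,\tau_\ell)-\frac{\mu(Y_{\ell+1},\tau_{\ell+1})}{1-\kappa_\ell}.$$

Hence the contribution of stage $\ell$ has conditional mean

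$$\rho_\ell\,\mu(Y_\ell,\tau_\ell)-\rho_{\ell+1}\,\mu(Y_{\ell+1},\tau_{\ell+1}),$$

where the second term is absent at the last stage. Summing, we obtain

$$\mathbb E[\widehat M\mid\mathcal G]=\int_\Delta T(t)x\,dt+\rho_0\,\mu(Y_0,\tau_0)=M. \tag{6}$$

**Step 3.** Define

$$\delta_\ell=\big(\mathbb ED(Y_\ell,\tau_\ell)\big)^{1/2},\qquad\omega_\ell=\sup_{\theta\in[0,1]^d}\|\bar Y_\ell(\tau_\ell\theta)-M\|_{L^2}.$$

We claim that, for a suitable $c_2$,

$$\delta_0\le\sigma,\qquad\omega_0\le2\sigma,\qquad\text{where }\ \sigma=c_2R/\sqrt K. \tag{7}$$

The family $Y_0$ is the $n$-fold refinement of the single point $T(\tau_0U)x$ with time $n\tau_0$. A single point has no loss of variance, so Lemma 2.3 gives $D(Y_0,\tau_0)\le2dR^2/K$.

Let $g(t)=T(t)x-M$ on $[0,1]^d$ and $g=0$ elsewhere. Then $\|g\|\le R$ and $\int g=0$. Fix $\theta\in[0,1]^d$. The grid $\tau_0(U+\theta+\mathbb Z^d)$ has at most $(n+2)^d$ points in $[0,1]^d$, and these include the $n^d$ times that occur in $\bar Y_0(\tau_0\theta)$. Therefore

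$$\|\bar Y_0(\tau_0\theta)-M\|\le\Big(\frac\nu n\Big)^d\Big\|\tau_0^d\sum_{i\in\mathbb Z^d}g(\tau_0(U+\theta+i))\Big\|+\Big(\big(1+\tfrac2n\big)^d-1\Big)R .$$

Modulo $\mathbb Z^d$, the vector $U+\theta$ is uniform and independent of $\nu$. Since $\nu/n\le2$, Lemma 2.4 gives $\omega_0\le cR/\sqrt K$. This proves (7).

**Step 4.** We show by induction that, at every stage,

$$\delta_\ell\le2^{-\ell}\sigma,\qquad\omega_\ell\le(4-2^{1-\ell})\sigma. \tag{8}$$

Condition on the choices made before stage $\ell$. Each $y_I$ and each $z_I$ is then a convex combination of the reordered members $y_i$ of $Y_\ell$, with weights $\lambda$ that do not depend on the reordering. Denote the corresponding defects

$$T(t)y_\lambda-\sum_i\lambda_iT(t)y_i$$

by $e_I(t)$ and $e_I'(t)$, respectively. By both parts of Lemma 2.1,

$$\mathbb E_\pi\sup_{t\in[0,\tau_\ell]^d}\|e_I(t)\|^2\le D(Y_\ell,\tau_\ell),\qquad\mathbb E_\pi\sup_{t\in[0,\tau_\ell]^d}\|e'_I(t)\|^2\le D(Y_\ell,\tau_\ell), \tag{9}$$

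where $\mathbb E_\pi$ is the expectation over the reordering at stage $\ell$.

Suppose that (8) holds at a stage $\ell$ which is not the last. The weights of the points $z_I$ average to the uniform vector, so $\bar Z_\ell(t)-\bar Y_\ell(t)$ is the average of the $e_I'(t)$. Hence, for each $\theta\in[0,1]^d$,

$$\|\bar Z_\ell(\tau_\ell\theta)-M\|_{L^2}\le\omega_\ell+\delta_\ell\le(4-2^{-\ell})\sigma. \tag{10}$$

The vector $\bar Y_{\ell+1}(\tau_{\ell+1}\theta)$ is the average of the vectors $\bar Z_\ell(\tau_\ell(i+\theta)/m_\ell)$ over $i\in\{0,\dots,m_\ell-1\}^d$. Thus (10) gives the required bound on $\omega_{\ell+1}$.

Next, Lemma 2.2 and Lemma 2.1 (ii) yield

$$\mathbb ED(Z_\ell,\tau_\ell)\le\frac{1-\kappa_\ell}{\kappa_\ell}\,\delta_\ell^2\le4\sigma^2 .$$

By (10) and the bound on $\omega_{\ell+1}$, each vector $\bar Z_\ell(i\tau_\ell/m_\ell)-\bar Y_{\ell+1}(0)$ has $L^2$ norm at most $8\sigma$. Lemma 2.3 now gives

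$$\delta_{\ell+1}^2\le\frac d{m_\ell}\,(4+128)\sigma^2\le132\cdot2^{-2\ell-10}\sigma^2\le2^{-2\ell-2}\sigma^2 .$$

This completes the induction.

**Step 5.** We estimate the error.

The step function of stage $\ell$ is constant on the intervals of $\mathcal P_0$, and the partitions $\mathcal P_1,\dots,\mathcal P_L$ are nested. So, for $I\in\mathcal P_j$, the weight vector of $y_I$ is the combination of those of the $y_J$, $J\in\mathcal P_{j-1}$, with coefficients $|I\cap J|/|I|$. Consequently,

$$X_j=\sum_{J\in\mathcal P_{j-1}}\frac{|I\cap J|}{|I|}\,e_J(t)-e_I(t).$$

From (5), (8) and (9) we get

$$\mathbb E\sum_{j=1}^L\|X_j\|^2\le c(\ell+1)4^{-\ell}\sigma^2. \tag{11}$$

In the same way,

$$X''+\frac{\kappa_\ell M}{1-\kappa_\ell}=e_I(t)-\frac{e_I'(t)+\kappa_\ell(\bar Y_\ell(t)-M)}{1-\kappa_\ell},\qquad X'-M=e_{[0,1)}(t)+\bar Y_\ell(t)-M.$$

Here $t=\tau_\ell\theta$ with $\theta$ independent of $\mathcal G$. Therefore

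$$\Big\|X''+\frac{\kappa_\ell M}{1-\kappa_\ell}\Big\|_{L^2}\le3\delta_\ell+2\kappa_\ell\omega_\ell\le5\cdot2^{-\ell}\sigma,\qquad\|X'-M\|_{L^2}\le4\sigma. \tag{12}$$

By (6), the mean square error is the expected conditional variance of $\widehat M$ given $\mathcal G$. The conditional variances of the samples add, and each is bounded by the conditional second moment about any fixed vector. Moreover $\rho_\ell\le2$, because $\sum_\ell\kappa_\ell\le1/2$. Combining (4), (11) and (12), we find

$$\mathbb E\|\widehat M-M\|^2\le\frac{(2dR/K)^2}{N_0}+4\sum_{\ell\ge0}\frac{(c(\ell+1)+25)4^{-\ell}\sigma^2}{2^{-\ell}N_0}+\frac{64\sigma^2}{N_0}\le\frac{cR^2}{K^{d+1}} .$$

Take for $K$ the largest power of two with $K\ge2d$ and $c_1K^d\le N$. Then $K\ge\frac12(N/c_1)^{1/d}$, which gives the stated bound. If no such $K$ exists, then $N\le c$, and one sample of $T(t)x$ with $t$ uniform on $[0,1]^d$ suffices. □

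The next theorem gives the matching lower bound. It also shows that the Lipschitz constant $1$ is the exact threshold for improving on Monte Carlo sampling.

**Theorem 3.2.** *Let $s=1$. For every $d,N\ge1$ there are a Euclidean space of dimension at most $cN$, a closed convex set $C$ in it and a point $x\in C$ such that the following holds for every randomized algorithm making at most $N$ evaluations.*

(i) *For some $d$-parameter nonexpansive semigroup on $C$ with $\mathcal F\ne\emptyset$ and $R\le3$,*

$$\|\widehat M-M_1x\|_{L^2}\ge c^{-1}N^{-\frac12-\frac1{2d}}.$$

(ii) *Let $\alpha>1$, and replace nonexpansiveness by the condition that every $T(t)$ is $\alpha$-Lipschitz. For some such semigroup with $\mathcal F\neq\emptyset$ and $R\le3$,*

$$\|\widehat M-M_1x\|_{L^2}\ge c^{-1}\min\{1,\sqrt\alpha-1\}\,N^{-\frac12}.$$

*Proof.* **Step 1.** We construct a finite collection of semigroups.

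Let $n=\lceil(6N)^{1/d}\rceil$ and $\mathcal J=\{0,\dots,n-1\}^d$. Regard $\mathbb C^{\mathcal J}$ as a real Euclidean space with closed unit ball $B$, and put

$$U(t)=\operatorname{diag}\big(e^{2\pi\mathrm i\,j\cdot t}\big)_{j\in\mathcal J},\qquad v=n^{-d/2}(1,\dots,1),\qquad v_k=U(k/n)v\quad(k\in\mathcal J).$$

The vectors $v_k$ are orthonormal. Let $\chi(a)=\max\{a-\frac34,0\}^2$. For $0<\eta\le1$ and $b\in\{0,1\}^{\mathcal J}$ with $b_0=0$, define

$$F_b(\xi)=\eta\big(b_k\,\chi(\langle\xi,v_k\rangle)\big)_{k\in\mathcal J},\qquad\xi\in B.$$

On $[-1,1]$ the derivative $\chi'$ is bounded by $1/2$ and is $2$-Lipschitz. By Bessel's inequality, $F_b$ is $\eta/2$-Lipschitz.

Let $C=B\times\mathbb R^{\mathcal J}$, $x=(v,0)$, $\gamma=1/(20d)$ and $|t|=t_1+\dots+t_d$. Set

$$T_b(t)(\xi,r)=\Big(\xi(t),\ F_b(\xi(t))+e^{-n|t|}\big(r-F_b(\xi)\big)\Big),\qquad\xi(t)=e^{-\gamma|t|}U(t)\xi. \tag{13}$$

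This is the conjugate of a semigroup of linear contractions by the bijection $(\xi,r)\mapsto(\xi,r+F_b(\xi))$ of $C$. Hence it is a continuous semigroup of $(1+\eta/2)^2$-Lipschitz mappings, and it fixes the origin. Since $F_b(v)=0$, the orbit of $x$ lies on the graph of $F_b$, so $R\le3$.

**Step 2.** We show that $T_b$ is nonexpansive if $\eta=\frac19\sqrt{\gamma/n}$.

It suffices to let one coordinate of $t$ vary. The orbits then solve

$$\xi'=A\xi,\qquad r'=-nr+G(\xi),$$

where $A+\gamma I$ is skew, $\|A\|\le7n$, and

$$G(\xi)_k=\eta b_k\big(n\chi(\langle\xi,v_k\rangle)+\chi'(\langle\xi,v_k\rangle)\langle A\xi,v_k\rangle\big).$$

By Bessel's inequality, the Lipschitz constant of $G$ on $B$ is at most $\eta(n/2+14n+7n/2)=18n\eta$. For the difference $(\zeta,w)$ of two orbits we obtain

$$\frac12\big(\|\zeta\|^2+\|w\|^2\big)'\le-\gamma\|\zeta\|^2+18n\eta\|\zeta\|\|w\|-n\|w\|^2=-\big(\sqrt\gamma\,\|\zeta\|-\sqrt n\,\|w\|\big)^2\le0 .$$

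**Step 3.** We bound the error from below.

The $k$th coordinate of the second component of $M_1x$ is $b_kh_k$, where

$$h_k=\eta\int_{[0,1]^d}\chi\big(e^{-\gamma|t|}\langle U(t)v,v_k\rangle\big)\,dt .$$

On the cube $k/n+[0,1/(16dn)]^d$, the argument of $\chi$ is at least $e^{-1/20}\cos(\pi/8)>7/8$. Thus

$$h_k\ge\frac{\eta}{64\,(16dn)^d}.$$

Because $2(3/4)^2>1$, a point $\xi\in B$ satisfies $\langle\xi,v_k\rangle>3/4$ for at most one $k$. By (13), an evaluation can therefore be answered by reading at most two bits of $b$, whose indices are determined by the query.

Let the bits $b_k$, $k\ne0$, be independent and uniform, and fix the seed of the algorithm. At least $n^d-1-2N\ge n^d/2$ of these bits remain unread. Given the indices and values of the bits that were read, the output is determined and the unread bits are still uniform. Each unread bit contributes at least $h_k^2/4$ to the conditional mean square error.

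Averaging over $b$ and over the seed, we conclude that for some $b$

$$\|\widehat M-M_1x\|_{L^2}\ge c^{-1}\eta\,n^{-d/2}.$$

Taking $\eta=\frac19\sqrt{\gamma/n}$ proves (i), and taking $\eta=\min\{1,\sqrt\alpha-1\}$ proves (ii). □

Finally, we show that randomization cannot be avoided, even for linear semigroups.

**Theorem 3.3.** *Let $C=\mathcal H$ be infinite-dimensional, $\|x\|=1$ and $s=1$. For every $N$ and every deterministic algorithm making at most $N$ evaluations, there is a semigroup of linear isometries for which $\|\widehat M-M_1x\|\ge1/4$.*

*Proof.* We may assume that $d=1$, since otherwise we can use semigroups depending only on $t_1$.

Call $\varphi$ a *correlation* if $\varphi(t)=\langle U(t)g,g\rangle$ for a unit vector $g$ and a strongly continuous orthogonal group $U$ on a separable real Hilbert space. The orthogonal sum of countably many copies gives a space $E_\varphi$, a group $U_\varphi$ and vectors $g_1,g_2,\dots$ such that $\langle U_\varphi(a)g_i,U_\varphi(a')g_j\rangle$ equals $\varphi(a-a')$ if $i=j$, and $0$ otherwise.

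The function $\varphi_0(t)=e^{-|t|}$ is a correlation, as is seen by translating $\sqrt2e^{-r}1_{\{r\ge0\}}$ in $L^2(\mathbb R)$. Write $U_0=U_{\varphi_0}$.

**Step 1.** We answer the queries so that only finitely many values of $\varphi_0$ matter.

We maintain a finite-dimensional subspace $E$ of the linear span of the vectors $U_0(a)g_i$, together with a linear isometry $W:E\to\mathcal H$. Initially $E=\mathbb Rg_1$ and $Wg_1=x$.

Let $(t,y)$ be a query. If $y\notin WE$, adjoin to $E$ some $g_i$ orthogonal to $E$, and map it to the normalized component of $y$ orthogonal to $WE$. Now $y=W\zeta$ for some $\zeta\in E$. Adjoin $U_0(t)\zeta$ to $E$, extend $W$ isometrically, and answer $WU_0(t)\zeta$.

When the algorithm stops, choose an integer $p$ and a finite set $\Lambda\supset\{0,1\}$ such that, for every query, $\zeta$ is a combination of vectors $U_0(a)g_i$ with $i\le p$ and $a,a+t\in\Lambda$. Enlarging them if necessary, we may assume that the vectors $U_0(a)g_i$ with $a\in\Lambda$ and $i\le p$ span a space containing $E$. Extend $W$ isometrically to this space.

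Let $\varphi$ be any correlation that agrees with $\varphi_0$ on $\Lambda-\Lambda$. The assignment

$$U_\varphi(a)g_i\mapsto WU_0(a)g_i,\qquad a\in\Lambda,\ i\le p,$$

preserves inner products. So it extends to a linear isometry of $E_\varphi$ into $\mathcal H$. Transport $U_\varphi$ to the range of this isometry, and extend it by the identity on the orthogonal complement. The resulting group reproduces all our answers and satisfies

$$\langle M_1x,x\rangle=\int_0^1\varphi(t)\,dt. \tag{14}$$

**Step 2.** We find such a correlation with high frequencies only.

Let $a_1,\dots,a_r$ be the positive elements of $\Lambda-\Lambda$, and put $\psi(\omega)=(\cos a_k\omega)_{k\le r}$. Then

$$P:=(\varphi_0(a_k))_{k\le r}=\int_0^\infty\psi(\omega)\,\frac{2\,d\omega}{\pi(1+\omega^2)} .$$

The point $P$ is interior to the closed convex hull of $\psi([0,\infty))$. Otherwise a supporting hyperplane at $P$ would contain the whole curve, contrary to the linear independence of $1,\cos a_1\omega,\dots,\cos a_r\omega$.

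By Dirichlet's approximation theorem, there are arbitrarily large $\omega$ for which all $a_k\omega$ are arbitrarily close to $2\pi\mathbb Z$. Hence $\psi([10,\infty))$ is dense in $\psi([0,\infty))$. A convex subset of $\mathbb R^r$ contains the interior of its closure, so $P$ is a finite convex combination $\sum_j\lambda_j\psi(\omega_j)$ with all $\omega_j\ge10$.

The function $\varphi_1(t)=\sum_j\lambda_j\cos\omega_jt$ is a correlation of a sum of plane rotations, and it agrees with $\varphi_0$ on $\Lambda-\Lambda$. The algorithm thus returns the same vector for $\varphi_0$ and $\varphi_1$. However,

$$\int_0^1\varphi_0-\int_0^1\varphi_1\ge1-e^{-1}-\frac1{10}>\frac12 .$$

By (14), its error exceeds $1/4$ in one of the two cases. □

## 4. Special Cases and an Illustrative Example

In this section $d=1$, so all constants are absolute. We begin with the operators $T_n=M_{s_n}$ used in [12].

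**Corollary 4.1.** *Suppose that $\mathcal F\ne\emptyset$. For every $s>0$, $x\in C$ and $N\ge1$, the estimate in Theorem 3.1 satisfies*

$$\|\widehat M-M_sx\|_{L^2}\le\frac{c\operatorname{dist}(x,\mathcal F)}N .$$

*It can be computed with all evaluation times at most $cs/N$, so that their sum is at most $cs$.*

*Furthermore, let $s_n\to\infty$, and let $\widehat T_nx$ be the estimate of $T_nx$ from $k_n$ evaluations, where $\sum_nk_n^{-2}<\infty$. Then, almost surely, $\{\widehat T_nx\}$ converges weakly to the same point of $\mathcal F$ as $\{T_nx\}$.*

*Proof.* The error bound follows from $R\le2\operatorname{dist}(x,\mathcal F)$.

Normalize $s=1$. The points of $Y_0$ can be computed successively with times at most $\tau_0$. Every $T(t)x$ with $t\in\Delta$ is reached from $x$ or from the last grid point in time at most $3\tau_0$. All other times are at most $\tau_0$, and $\tau_0\le c/N$.

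For the last assertion, $\sum_n\mathbb E\|\widehat T_nx-T_nx\|^2<\infty$, so $\widehat T_nx-T_nx\to0$ almost surely. By [1], if $\mathcal F\ne\emptyset$, then $M_sx$ converges weakly to a point of $\mathcal F$ as $s\to\infty$. □

Since the estimate is unbiased, the same order holds for weighted means.

**Corollary 4.2.** *Let $w:[0,1]\to\mathbb R$ be a given function of bounded variation, and let $\|w\|_{BV}$ be the sum of its supremum norm and its total variation. Then $\int_0^1w(t)T(st)x\,dt$ can be computed from at most $9N$ evaluations with root mean square error at most $c\|w\|_{BV}R/N$.*

*Proof.* Assume that $\|w\|_{BV}=1$, and let $2^J\le N<2^{J+1}$. Let $w_J$ be the step function obtained by averaging $w$ over the dyadic intervals of length $2^{-J}$. Then $w-w_J$ has integral zero and $L^1$ norm at most $2^{-J}$. So replacing $w$ by $w_J$ causes an error of at most $2R/N$.

Write $w_J=\sum_I\alpha_I1_I$, where $I$ runs over the dyadic intervals of length at least $2^{-J}$. Here $\alpha_{[0,1)}$ is the mean of $w$, and any other $\alpha_I$ is the mean of $w$ on $I$ minus its mean on the parent of $I$. For each $j$ we have $\sum_{|I|=2^{-j}}|\alpha_I|\le2$. With $\beta_I=|\alpha_I||I|/2$, Hölder's inequality gives

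$$\sum_I\beta_I^{2/3}\le\sum_{j\ge0}2^{j/3}2^{-2j/3}<5 .$$

For each $I$ with $\alpha_I\ne0$, compute the orbit point at the left end of $I$. Then estimate the mean over $I$ by Theorem 3.1 with $\lceil N\beta_I^{2/3}\rceil$ evaluations, independently for different intervals. There are fewer than $2N$ intervals, so at most $9N$ evaluations are used. The weighted sum of these unbiased estimates has variance at most

$$cR^2\sum_I\frac{\beta_I^2}{N^2\beta_I^{4/3}}\le\frac{5cR^2}{N^2}.\qquad\square$$

The lower bound in Theorem 3.2 (i) is caused by nonlinearity. In the affine case, the familiar doubling formula for geometric sums gives exponential accuracy.

**Corollary 4.3.** *If every $T(t)$ is affine, then $M_sx$ can be computed from at most $N$ evaluations with root mean square error at most $cR\,2^{-N/4}$.*

*Proof.* Let $A_k$ be the average of the first $k$ points of $Y_0$. Then

$$A_{2k}=\frac{A_k+T(k\tau_0)A_k}2,\qquad A_{k+1}=\frac{A_1+kT(\tau_0)A_k}{k+1}.$$

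Following the binary expansion of $n<2K$, we obtain $A_n=\bar Y_0(0)$ from at most $1+2\log_2K$ evaluations. By (7), its error is at most $cR/\sqrt K$. For $N\ge3$ take $K=2^{\lfloor(N-1)/2\rfloor}$, and for $N\le2$ return $x$. □

The following example shows why a quadrature rule on the orbit of $x$ is not enough.

Let $\mathcal H=L^2(\mathbb R/\mathbb Z)$, let $T(t)$ be translation by $t$, and take $s=1$ and

$$x=\sqrt{2N}\;1_{[0,1/(2N)]}.$$

Then $\|x\|=1$, $R=\sqrt2$, and $M_1x$ is the constant function $(2N)^{-1/2}$. A linear combination of $N$ points of the orbit vanishes on a set of measure at least $1/2$. Hence, however the nodes $t_j$ and the weights $a_j$ are chosen,

$$\Big\|\sum_{j=1}^Na_jT(t_j)x-M_1x\Big\|\ge\frac1{2\sqrt N}.$$

With the same number of evaluations, Theorem 3.1 gives a root mean square error of at most $c/N$.

**Conclusion.** We have found the optimal dimension-free order $N^{-1/2-1/(2d)}$ for the randomized computation of integral means of $d$-parameter nonexpansive semigroups in Hilbert spaces. For one parameter this is $1/N$, uniformly in the length of the averaging interval. The method attains this order by restarting the semigroup from merged points of a random grid and sampling the resulting defects.
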